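\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Space versus Time Transformation of Brownian Motion under Noise: A Comparison of Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The models $Y_{i,n}=\int_0^{i/n}\sigma(s)dW_s+\tau\epsilon_{i,n}$ and $\tilde Y_{i,n}=\sigma(i/n)W_{i/n}+\tau\epsilon_{i,n}$, $i=1,\ldots,n$, have the same minimax rate for smooth $\sigma^2$. We ask which of them carries more information, and answer in terms of Le Cam's deficiency. For Gaussian noise of known level and Sobolev {\it s}-ellipsoids of smoothness $\alpha$ there are exactly three regimes. The models are asymptotically equivalent for $\alpha>1$, the second is strictly more informative for $7/8<\alpha\le1$, and they are incomparable for $\alpha\le7/8$. If smoothness is measured in $L^p$, $2\le p\le\infty$, the lower threshold is $\max\{3/4,\,5/8+1/(2p)\}$. The equivalence for $\alpha>1$ persists for an unknown noise distribution and an unknown, arbitrarily rough, bounded noise level.
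\end{abstract}

\section{Introduction}

Munk and Schmidt-Hieber \cite{MS1} study side by side the observation schemes
\begin{equation}\label{m1}
Y_{i,n}=X_{i/n}+\tau(i/n)\epsilon_{i,n},\qquad X_t=\int_0^t\sigma(s)dW_s,
\end{equation}
and
\begin{equation}\label{m2}
\tilde Y_{i,n}=\tilde X_{i/n}+\tau(i/n)\epsilon_{i,n},\qquad \tilde X_t=\sigma(t)W_t,
\end{equation}
$i=1,\ldots,n$. Here $W$ is a standard Brownian motion and $\sigma$ is an unknown positive deterministic function. The errors are centered, have unit variance and are independent of $W$. The process $X$ is a Brownian motion transformed in time, and $\tilde X$ is one transformed in space. For constant $\sigma$ they coincide.

In \cite{MS1} a single estimator of $\sigma^2$ attains the rate $n^{-\alpha/(4\alpha+2)}$ in both models. The smoothness required is $\alpha>3/4$ in \eqref{m1} and $\alpha>3/2$ in \eqref{m2}. Matching lower bounds over H\"older balls are proved in \cite{MS2}, for $\alpha>1/2$ and $\alpha\ge1$ respectively. Later work has concentrated on \eqref{m1} and its semimartingale extensions, see e.g.\ \cite{HMS}. The result closest to ours is due to Rei\ss\ \cite[Theorem 6.2]{Rei}. For Gaussian noise of known constant level and H\"older smoothness $\alpha>(1+\sqrt5)/4$, he shows that \eqref{m1} is asymptotically equivalent to observing
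\begin{equation}\label{shift}
dU_t=\sqrt{2\sigma(t)}\,dt+\tau^{1/2}n^{-1/4}dW_t,\qquad t\in[0,1].
\end{equation}

Equality of rates concerns one loss function. It leaves open whether \eqref{m1} and \eqref{m2} are the same statistical problem and, if they are not, which data one should prefer. To our knowledge this has not been asked. The conditions in \cite{MS1} suggest that \eqref{m2} is the harder model. We find that the first difference to appear as $\alpha$ decreases is in its favour.

\medskip\noindent
{\em Results:} For Gaussian noise of known constant level we determine exactly when each of the two deficiencies tends to zero, the boundary cases included.
\begin{center}
\begin{tabular}{l|cc}
 & Sobolev {\it s}-ellipsoid & H\"older ball\\ \hline
asymptotically equivalent & $\alpha>1$ & $\alpha>1$\\
\eqref{m2} strictly more informative & $7/8<\alpha\le1$ & $3/4<\alpha\le1$\\
incomparable & $1/2<\alpha\le7/8$ & $1/2<\alpha\le3/4$
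\end{tabular}
\end{center}
The numbers $7/8$ and $3/4$ are the values at $p=2$ and $p=\infty$ of
\begin{equation}\label{ap}
\alpha_p:=\max\Big\{\frac34,\ \frac58+\frac1{2p}\Big\},
\end{equation}
which is the threshold when smoothness is measured in $L^p$. For $\alpha<1$ the process $\tilde X$ need not be a semimartingale. Nevertheless, for $\alpha>\alpha_p$ its noisy observations can be converted into those of the martingale $X$ without knowledge of $\sigma$. The first row of the table also holds in the generality of \cite{MS1}, where the function $\tau$ and the noise distribution are unknown.

Section \ref{sec.disc} explains the thresholds informally and Section \ref{sec.pre} fixes notation. Section \ref{sec.up} gives the conversions between the models, and Section \ref{sec.low} shows that their conditions are sharp. The longer proofs are in the Appendix.

\section{Discussion of the Thresholds}\label{sec.disc}

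This section is heuristic and is not used in the proofs. Put $N=\sqrt n$, which is the highest frequency at which Brownian motion is visible above the noise. The two signals differ by a drift, $\tilde X_t-X_t=\int_0^tW\,d\sigma$, and this drift has two opposite effects.

\medskip
{\bf The drift as a signal:} Add to $\sigma$ a wave of amplitude $a$ and frequency $k\le N$. Through the volatility this produces information of order $Na^2$ in both models. Through the drift it produces a further $k^2a^2$ in model \eqref{m2}. The second source is the larger one for $k>N^{1/2}$. With $a=k^{-\alpha}$ it is negligible only if $\alpha>1$.

\medskip
{\bf The drift as a nuisance:} In model \eqref{m2}, oscillations of $\sigma$ at frequency $N$ look like additional volatility. If the whole Sobolev norm is spent on an interval of length $h$, the spurious volatility there has size $N^{1-2\alpha}/h$. The statistical error on that interval is $(Nh)^{-1/2}$, so short intervals are the most dangerous. Below $h=N^{-1/2}$, however, the shape of $\sigma$ can be read from the drift, and the lost information can be replaced. Equating the two sizes at $h=N^{-1/2}$ gives $\alpha=7/8$.

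A H\"older norm cannot be concentrated in this way. There one compares $N^{1-2\alpha}$ with $N^{-1/2}$ and finds $3/4$. The same exponent governs the equivalence of mixed fractional Brownian motion to Brownian motion \cite{Che}.

\section{Smoothness Classes and Technical Preliminaries}\label{sec.pre}

We write $v=\sigma^2$ and $N=\sqrt n$, and fix $0<l<u<\infty$ and $Q>0$.

\begin{defi}
All classes consist of continuous functions $v:[0,1]\to[l,u]$. For $\alpha>1/2$, the Sobolev {\it s}-ellipsoid $\Theta_s^b(\alpha,Q)$ of \cite{MS1} is given by
\[
v(t)=\theta_0+2\sum_{i\ge1}\theta_i\cos(i\pi t),\qquad\sum_{i\ge1}i^{2\alpha}\theta_i^2\le Q.
\]
For $2\le p\le\infty$ and $1/2<\alpha\le1$, the class $\cB_p(\alpha,Q)$ is given by
\[
\|v(\cdot+h)-v\|_{L^p[0,1-h]}\le Qh^\alpha,\qquad 0<h<1.
\]
For $1<\alpha\le2$ we require instead that $v$ is absolutely continuous, that $\|v'\|_p\le Q$, and that $v'$ satisfies this inequality with exponent $\alpha-1$.
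\end{defi}

The classes shrink as $\alpha$ grows, and $\cB_\infty(\alpha,Q)$ is a H\"older ball. For $\Theta_s^b(\alpha,Q)$ we set $p=2$.

Except in Theorem \ref{thm.eq} and its proof, $\tau>0$ is a known constant and the errors are i.i.d.\ $\cN(0,1)$. Let $P_v$ and $\tilde P_v$ be the laws of the data in \eqref{m1} and \eqref{m2}. For a class $\Theta$ let $\cE_n=(P_v)_{v\in\Theta}$ and $\tilde\cE_n=(\tilde P_v)_{v\in\Theta}$. The deficiency is
\[
\delta(\tilde\cE_n,\cE_n)=\inf_K\sup_{v\in\Theta}\TV(K\tilde P_v,P_v),
\]
where $K$ runs over Markov kernels, and $\delta(\cE_n,\tilde\cE_n)$ is defined symmetrically. If $\delta(\tilde\cE_n,\cE_n)\to0$, then for bounded losses every risk attainable in \eqref{m1} is asymptotically attainable in \eqref{m2}.

The Hellinger distance is normalized by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $H^2/2\le\TV\le H$. Recall that $H^2$ is jointly convex, subadditive over products, decreased by Markov kernels and bounded by the Kullback--Leibler divergence. Distances between random variables refer to their laws. We use two standard inequalities. First (cf.\ \cite[Appendix A.1]{Rei}),
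\begin{equation}\label{gauss}
H^2\big(\cN(\mu,\Sigma_1),\cN(\mu,\Sigma_2)\big)\lesssim\big\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\big\|_F^2 .
\end{equation}
Second, the entropy bound for drifts (see \cite{Leh}) gives, for progressively measurable $\mu$,
\begin{equation}\label{drift}
H^2\Big(W+\int_0^\cdot\mu_tdt,\ W\Big)\le\frac12\E\int_0^1\mu_t^2dt .
\end{equation}
Constants in $\lesssim$ and $\asymp$ depend neither on $n$ nor on $v\in\Theta$, and $n$ is always assumed large. The next lemma is proved in Appendix \ref{app.tech}.

\begin{lem}\label{lem.l2}
Let $\Sigma_1,\Sigma_2$ be the covariance matrices of the first $m\le n$ observations in \eqref{m1} for measurable $v_1,v_2$ with values in $[l,u]$. Then the right side of \eqref{gauss} is $\lesssim N\int_0^{m/n}(v_1-v_2)^2$.
\end{lem}

\section{Conversions between the Models}\label{sec.up}

\subsection{Equivalence for $\alpha>1$}

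For absolutely continuous $\sigma$ put $\gamma=\sigma'/\sigma$, so that $d\tilde X=\gamma\tilde X\,dt+\sigma\,dW$. We add or remove this drift, estimating it from past observations only.

Split $(0,1]$ into $m$ equal intervals $J_1,\ldots,J_m$. Within $J_j$ form consecutive groups of $\lfloor n^{3/4}\rfloor$ observations, discarding any remainder. Let $\hat a_j$ be $3m/2$ times the sum of squared differences of successive group means, projected onto $[l,u]$. Set
\[
\hat\gamma=0\ \text{ on }J_1\cup J_2,\qquad \hat\gamma=\frac{m(\hat a_j-\hat a_{j-1})}{2\hat a_j}\ \text{ on }J_{j+1},\quad 2\le j<m.
\]
Let $\hat X_t$ be the mean of the last $\lfloor N\rfloor$ observations up to time $t$, or zero if there are fewer. With these quantities computed from the respective input, define
\begin{align*}
\tilde F_n(\tilde Y)_i&=\tilde Y_{i,n}-\int_0^{i/n}\hat\gamma_t\hat X_t\,dt,\\
F_n(Y)_i&=Y_{i,n}+A_{i/n},\qquad\text{where }A'=\hat\gamma(\hat X+A),\ A_0=0 .
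\end{align*}

\begin{thm}\label{thm.eq}
Let $\Theta$ be a set of absolutely continuous functions $v:[0,1]\to[l,u]$ whose derivatives form a relatively compact subset of $L^2[0,1]$, and let $\bar\tau<\infty$. If $m=m_n\to\infty$ slowly enough, then
\[
\TV\big(F_n(Y),\tilde Y\big)+\TV\big(\tilde F_n(\tilde Y),Y\big)\to0 .
\]
The convergence is uniform over $v\in\Theta$, over all functions $\tau$ with $|\tau|\le\bar\tau$, and over all laws of centered, uncorrelated errors with unit variance that are independent of $W$.
\end{thm}

The proof is in Appendix \ref{app.eq}.

\begin{rem}
The theorem applies to $\Theta_s^b(\alpha,Q)$ and $\cB_p(\alpha,Q)$ whenever $\alpha>1$. The maps involve neither $\tau$ nor the error law, so both may be treated as further unknown parameters. In particular the equivalence covers joint inference on $\sigma^2$ and $\tau^2$.
\end{rem}

\subsection{From model (\ref{m2}) to model (\ref{m1}) for $\alpha>\alpha_p$}\label{sec.kernel}

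For $\alpha\le1$ we do not subtract the drift. We extract from \eqref{m2} statistics that it barely affects, and draw a new sample conditionally on them. As in \cite{Rei}, we work with spectral coordinates on short blocks. Fix a small $\eta>0$ and put
\[
h_0=N^{-2/3+\eta},\quad h_1=N^{-1/2-\eta},\quad h_2=N^{-1/2+2\eta},\quad d=Nh_0,\quad L=\lceil2/\eta\rceil .
\]
Split $(0,1]$ at design points into {\em windows} $I_s=(t_s,t_{s+1}]$, $s=1,\ldots,M$, of length $\asymp h_2$. Split each window in the same way into {\em blocks} $B_k$ of length $\asymp h_0$. Let $\sigma_k$ be the mean of $\sigma(i/n)$ over $B_k$, let $v_k=\sigma_k^2$, and let $\bar\sigma$ equal $\sigma_k$ on $B_k$.

\medskip
{\bf The target:} For $B_k=(t,t+r/n]$ and $z>0$ let $\mathbb B_k(z)$ be the law of
\[
V_k=\Big(\big(\sqrt z\,(W_{t+i/n}-W_t)+\tau\epsilon_i\big)_{i=1}^r,\ \sqrt z\,(W_{t+r/n}-W_t)\Big).
\]
Independent $V_k\sim\mathbb B_k(v_k)$ concatenate to a sample from $P_{\bar\sigma^2}$: add to the first $r$ coordinates of $V_k$ the sum of the last coordinates of all earlier blocks.

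Subtracting $i/r$ times the last coordinate from the $i$-th leaves a Brownian bridge plus noise, which the discrete sine transform diagonalizes. So, after an invertible linear map free of $z$, the vector $V_k$ has independent coordinates $\tau\epsilon_r$ and
\[
V_{kj}\sim\cN(0,z+\lambda_{kj}),\qquad\lambda_{kj}=4n\tau^2\sin^2\frac{(j-1)\pi}{2r}\asymp\Big(\frac{j-1}d\Big)^2,\quad j=1,\ldots,r.
\]

\medskip
{\bf Observable coordinates:} Consider linear combinations of the first $r$ coordinates of $V_k$ whose coefficients sum to zero and which are uncorrelated with both $W_{t+r/n}-W_t$ and $\sum_i(W_{t+i/n}-W_t)$. Fix an $(r-3)$-dimensional space of such contrasts. Diagonalizing the Brownian and the noise covariance simultaneously gives a basis $Z_{kj}$ of it, free of $z$, consisting of independent $\cN(0,z+\lambda'_{kj})$ variables with $\lambda'_{kj}$ increasing in $j$.

Put $\lambda_{kj}=\infty$ for $j>r$ and $\lambda'_{kj}=\infty$ for $j>r-3$. The space of contrasts has codimension four, so the Courant--Fischer theorem gives $\lambda_{kj}\le\lambda'_{kj}\le\lambda_{k,j+4}$. Hence for decreasing $f$ with $f(\infty)=0$,
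\begin{equation}\label{inter}
0\le\sum_j\big(f(\lambda_{kj})-f(\lambda'_{kj})\big)\le4f(0).
\end{equation}
The same contrasts, applied to the data in $B_k$, are also denoted by $Z_{kj}$. The mean of these data is denoted by $\bar Y_k$.

\medskip
{\bf The kernel on one window:} Suppose we are given pilot values $v_0\in[l,u]$ for $v$ on $I_s$ and $\hat w$ for $W_{t_s}$. Let $q_0=\lfloor|\hat w|h_1/h_0\rfloor$. Group the blocks of the window into {\em cells} of between $q_0$ and $2q_0$ consecutive blocks. If $q_0\le1$, or if $q_0$ exceeds the number of blocks, every block is a cell. Thus cells are short where $W$ is small and the drift says little about $\sigma$.

Fix a cell $C$ of $q$ blocks. Put $y_{kj}=(v_0+\lambda_{kj})^{-1}$, $y'_{kj}=(v_0+\lambda'_{kj})^{-1}$ and
\[
S_k=\sum_jy_{kj}^2V_{kj}^2,\qquad T=\sum_{k\in C}S_k,\qquad
T'=\sum_{k\in C}\sum_j\big(y_{kj}'^{\,2}Z_{kj}^2+y_{kj}-y'_{kj}\big).
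\]
For $\max_k|\theta_k|\le l/2$ let $\mathbb F_\theta$ have density proportional to $\exp(\sum_k\theta_kS_k/2)$ with respect to $\bigotimes_{k\in C}\mathbb B_k(v_0)$. Its conditional law given $T=t$ is
\[
K_\theta(dV\mid t)\propto\exp\Big(\frac12\sum_k\theta_kS_k\Big)K_0(dV\mid t).
\]
Since $0\le S_k\le t$, this formula defines $K_\theta$ for all $\theta\in\mathbb R^q$. It depends on $\theta$ only through $\Pi\theta$, where $\Pi$ subtracts from a vector the mean of its coordinates.

If $q=1$, draw $V_k$ from $K_0(\cdot\mid T')$. If $q\ge2$, we read $\Pi\theta$ from the drift. Let $\Gamma_0$ be the covariance matrix that $2\sqrt{v_0}\,\hat w^{-1}\Pi(\bar Y_k)_{k\in C}$ would have for $v\equiv v_0$, with $v_0$ and $\hat w$ held fixed. Let $\Gamma_1$ have the same eigenvectors, in decreasing order of the eigenvalues of $\Gamma_0$, and the eigenvalues $j^{-5/4}h_1^2/h_0$, $j=1,\ldots,q$. Put $\Gamma_*=\Gamma_0+\Gamma_1$. With independent $\zeta\sim\cN(0,\Gamma_1)$ and $\zeta'\sim\cN(0,\Gamma_*)$ define
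\begin{equation}\label{signed}
\hat\theta=\frac{2\sqrt{v_0}}{\hat w}\,\Pi(\bar Y_k)_{k\in C}+\zeta,\qquad
\nu=\sum_{i=1}^L(-1)^{i-1}\binom Li K_{\hat\theta+\sqrt{i-1}\,\zeta'}(\cdot\mid T').
\end{equation}
The signed measure $\nu$ has total mass one. Draw $(V_k)_{k\in C}$ from its normalized positive part. Different cells are randomized independently, and $O_s$ denotes the output on $I_s$.

\medskip
{\bf The pilots:} For $s\ge2$ let $v_0$ be the average of $Z_{kj}^2-\lambda'_{kj}$ over $j\le d$ and all blocks of $I_{s-1}$, projected onto $[l,u]$. Let $\hat w$ be the mean of the last $\lfloor N\rfloor$ observations in $I_{s-1}$, divided by $\sqrt{v_0}$. The first window is treated last, with $\hat w=0$ and with $v_0$ computed in the same way from the {\em output} $O_2$. Finally, concatenate all $V_k$.

\begin{thm}\label{thm.dom}
Let $\Theta$ be $\Theta_s^b(\alpha,Q)$ or $\cB_p(\alpha,Q)$ with $\alpha>\alpha_p$. If $\eta$ is small enough, the Markov kernel $K$ just described satisfies
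\[
\sup_{v\in\Theta}\TV(K\tilde P_v,P_v)\to0 .
\]
\end{thm}

The proof is in Appendix \ref{app.dom}.

\begin{rem}
Formula \eqref{signed} adds noise to $\hat\theta$ and extrapolates back to zero noise. This is the simulation--extrapolation idea of \cite{CS}, applied to a kernel instead of an estimator. Positive parts of signed kernels are used to bound deficiencies by Lou, Bresler and Pananjady \cite{LBP1}, who treat Gaussian sources in \cite{LBP2}. Taking the last pilot from simulated data follows Nussbaum \cite{Nus}.
\end{rem}

\begin{rem}
Unlike Theorem \ref{thm.eq}, Theorem \ref{thm.dom} uses that the noise is Gaussian with known constant level. We do not claim it for other noise.
\end{rem}

\section{Lower Bounds}\label{sec.low}

We now show that neither smoothness condition can be relaxed. The idea behind part (ii), that a rough mean can imitate variance, is taken from variance function estimation in regression \cite{WBCL}. Here the imitation is imperfect, because the rough part is multiplied by the random factor $W_t$. The proof only needs it to reduce a Hellinger distance by a fixed amount.

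\begin{thm}\label{thm.low}
Let $\Theta$ be $\Theta_s^b(\alpha,Q)$ or $\cB_p(\alpha,Q)$.
\begin{itemize}
\item[(i)] If $\alpha\le1$, then $\liminf_n\delta(\cE_n,\tilde\cE_n)>0$.
\item[(ii)] If $\alpha\le\alpha_p$, then $\liminf_n\delta(\tilde\cE_n,\cE_n)>0$.
\end{itemize}
\end{thm}

\begin{proof}
After rescaling the data we may assume $l<1<u$. Write $P_1=\tilde P_1$ for the law under $v\equiv1$.

(i) Let $k=\lfloor N^{3/4}\rfloor$ and $\sigma(t)=1+\vartheta k^{-1}\cos(k\pi t)$. Then $\|v'\|_\infty\lesssim\vartheta$, so $v\in\Theta$ for a small fixed $\vartheta>0$. By Lemma \ref{lem.l2}, $H^2(P_v,P_1)\lesssim N/k^2\to0$. Since $k/N\to0$, we have in $L^2$
\[
\frac kn\sum_{i=1}^n\cos(k\pi i/n)\tilde Y_{i,n}=-\frac1\pi\int_0^1\sin(k\pi t)dW_t+\frac\vartheta2\int_0^1W_tdt+o(1).
\]
This centered Gaussian statistic has limiting variance $1/(2\pi^2)+\vartheta^2/12$ under $\tilde P_v$ and $1/(2\pi^2)$ under $\tilde P_1$. Hence
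\[
2\delta(\cE_n,\tilde\cE_n)\ge\TV(\tilde P_v,\tilde P_1)-\TV(P_v,P_1)
\]
stays away from zero.

(ii) It suffices to treat $\alpha=\alpha_p$. Let $c,\vartheta\in(0,1)$ be small and $\kappa\ge1$ large. Constants below do not depend on these three numbers unless indicated. Put $h=\kappa N^{-1/2}$ if $p\le4$ and $h=1/2$ if $p>4$, and let
\[
a=\vartheta(Nh)^{-1/2},\qquad b=(ca/N)^{1/2}.
\]
Take a smooth $\psi$ with $0\le\psi\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Define
\[
\sigma_*(t)=1+a\psi\Big(\frac{t-1/2}h\Big),\qquad
\sigma_\zeta=1+\sum_{Nh/3\le i\le2Nh/3}\zeta_i\phi_i,
\]
where $\phi_i(t)=b\psi(N(t-1/2)-i)$ and $\zeta_i=\pm1$. Let $P_*,\tilde P_*$ be the laws under $\sigma_*$, and let $P_\pi,\tilde P_\pi$ be the mixtures over independent uniform signs $\zeta_i$.

\smallskip
(a) {\em Membership in $\Theta$.} Suppose $\|v-1\|_p\le A$ and $\|v'\|_p\le Ak$. Then $\|v(\cdot+t)-v\|_p\le2A(kt)^\alpha$, and for $p=2$ H\"older's inequality gives $\sum i^{2\alpha}\theta_i^2\le(Ak^\alpha)^2$. For $\sigma_\zeta^2$ and $\sigma_*^2$ the quantity $Ak^\alpha$ is of order
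\[
bh^{1/p}N^\alpha=(c\vartheta)^{1/2}N^{\alpha-3/4}h^{1/p-1/4},\qquad
ah^{1/p-\alpha}=\vartheta N^{-1/2}h^{1/p-\alpha-1/2},
\]
respectively. By \eqref{ap} both are at most $C_\kappa\vartheta^{1/2}$. So all hypotheses lie in $\Theta$ once $\vartheta$ is small in terms of $\kappa$ and $Q$.

\smallskip
(b) {\em Four distances.} By Lemma \ref{lem.l2},
\begin{equation}\label{d1}
H(P_*,P_1)\lesssim\vartheta,\qquad H^2(P_\pi,P_1)\lesssim Nb^2h\to0.
\end{equation}
Since $d(\sigma_*W)=\sigma_*(dW+W\sigma_*'/\sigma_*\,dt)$, inequality \eqref{drift} gives
\begin{equation}\label{d2}
H(\tilde P_*,P_*)\lesssim\|\sigma_*'\|_2\lesssim ah^{-1/2}\le\vartheta/\kappa .
\end{equation}
Under $\tilde P_\pi$ the data are $Y+x$, where $Y\sim P_1$, $x=\sum\zeta_ix_i$ and $x_i=(\phi_i(j/n)W_{j/n})_{j\le n}$. The $x_i$ have disjoint supports and $|x_i|^2\lesssim ca\|W\|_\infty^2$. The $\chi^2$-divergence of $\frac12\cN(\mu,1)+\frac12\cN(-\mu,1)$ from $\cN(0,1)$ is $\cosh(\mu^2)-1$, so their squared Hellinger distance is $\lesssim\mu^4$. Conditioning on $W$ therefore yields
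\begin{equation}\label{d3}
H^2(\tilde P_\pi,P_1)\lesssim Nh\,c^2a^2=c^2\vartheta^2 .
\end{equation}

\smallskip
(c) {\em The score of the bump under $\tilde P_\pi$.} Let $\Sigma_1,\Sigma_*$ be the covariance matrices of $P_1,P_*$. Put
\[
\Omega=\Sigma_1^{-1}-\Sigma_*^{-1},\qquad G(y)=\tfrac12\big(y^t\Omega y-\Tr(\Omega\Sigma_1)\big).
\]
From $\tau^2I\le\Sigma_1\le\Sigma_*\le(1+3a)\Sigma_1$ we get $0\le\Omega\le3a\tau^{-2}I$. By Lemma \ref{lem.l2}, $\Tr((\Omega\Sigma_1)^2)\lesssim\vartheta^2$. We claim that
\begin{equation}\label{score}
\tilde\E_\pi G\gtrsim c\vartheta^2,\qquad \E_1G^4+\tilde\E_\pi G^4\lesssim\vartheta^4 .
\end{equation}
Expand $G(Y+x)=G(Y)+Y^t\Omega x+x^t\Omega x/2$. The first term is a centered Gaussian quadratic form with variance $\lesssim\vartheta^2$. Given $W$ and $Y$, the second is a Rademacher sum with variance at most $|\Omega Y|^2\max_i|x_i|^2$, and $\Omega Y$ is Gaussian with $\E|\Omega Y|^2\le\tau^{-2}\Tr((\Omega\Sigma_1)^2)$. The third is $\lesssim\vartheta^2\|W\|_\infty^2$. This proves the fourth moment bound.

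For the mean, identify $\phi_i$ with its vector of values at the design points. As $\E(x_i\mid W_{1/2})=W_{1/2}\phi_i$, Jensen's inequality gives
\[
\tilde\E_\pi G=\frac12\sum_i\E\,x_i^t\Omega x_i\ge\frac14\sum_i\phi_i^t\Omega\phi_i .
\]
Let $\nabla$ be the difference matrix, $(\nabla y)_j=y_j-y_{j-1}$ with $y_0=0$. Let $\Lambda$ be diagonal with entries $n\int_{(j-1)/n}^{j/n}(\sigma_*^2-1)$, and set
\[
R=(I+n\tau^2\nabla\nabla^t)^{-1},\qquad R_*=(R^{-1}+\Lambda)^{-1}.
\]
Then $\Omega=n\nabla^t(R-R_*)\nabla$. Because $R_*\le I$ and $0\le\Lambda\le I/2$,
\[
R-R_*=R(\Lambda-\Lambda R_*\Lambda)R\ge\tfrac12R\Lambda R .
\]
Put $y=\nabla\phi_i$. Smoothness of $\psi$ gives $|y|^2\asymp b^2/N$ and $|R^{-1}y|\lesssim|y|$. Moreover $R^{-1}y$ is supported in $J=\{j:\Lambda_{jj}\ge2a\}$. From $|y|^2=\langle R^{-1}y,Ry\rangle$ we obtain $|1_JRy|\gtrsim|y|$. Hence $\phi_i^t\Omega\phi_i\gtrsim nab^2/N=ca^2$. Summing over $i$ proves \eqref{score}.

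\smallskip
(d) {\em Conclusion.} In $L^2(P_1)$ let $f_*=(dP_*/dP_1)^{1/2}-1$ and $f=(d\tilde P_\pi/dP_1)^{1/2}-1$. We have $1+f_*=e^{G/2}(\E_1e^G)^{-1/2}$. For small $\vartheta$, $\E_1e^{4|G|}\lesssim1$ and $\E_1G^8\lesssim\vartheta^8$, so Taylor's formula gives $\|f_*-G/2\|\lesssim\vartheta^2$. From $G^2\le\vartheta+G^4/\vartheta$, $f^2\le1+(1+f)^2$, \eqref{d3} and \eqref{score} we get $\|Gf\|^2\lesssim\vartheta^3$. Therefore $|\E_1Gf^2|\lesssim\vartheta^{5/2}$. Since $\tilde\E_\pi G=2\langle G,f\rangle+\E_1Gf^2$,
\[
\langle f_*,f\rangle=\tfrac14\tilde\E_\pi G+O(\vartheta^{5/2}).
\]
Consequently, for constants $c_1,C_1>0$,
\[
H^2(P_*,\tilde P_\pi)=\|f_*-f\|^2\le H^2(P_*,P_1)-c_1c\vartheta^2+C_1c^2\vartheta^2+C_1\vartheta^{5/2}.
\]
Fix $c\le c_1/(2C_1)$. By \eqref{d1} there is $c_2>0$ such that $H(P_*,\tilde P_\pi)\le H(P_*,P_1)-c_2\vartheta$ for all small $\vartheta$. Next choose $\kappa$ so that \eqref{d2} is at most $c_2\vartheta/2$, and finally choose $\vartheta$ as required in (a). Then
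\[
H(\tilde P_*,\tilde P_\pi)\le H(P_*,P_\pi)-c_2\vartheta/2+o(1).
\]
On the other hand, kernels decrease $H$ and commute with mixing, so
\[
H(P_*,P_\pi)\le H(\tilde P_*,\tilde P_\pi)+2\big(2\delta(\tilde\cE_n,\cE_n)\big)^{1/2}.
\]
The last two displays prove (ii).
\end{proof}

Theorems \ref{thm.eq}--\ref{thm.low} together answer the question of the Introduction.

\begin{cor}
On $\Theta_s^b(\alpha,Q)$ and on $\cB_p(\alpha,Q)$,
\[
\delta(\cE_n,\tilde\cE_n)\to0\iff\alpha>1,\qquad\qquad\delta(\tilde\cE_n,\cE_n)\to0\iff\alpha>\alpha_p .
\]
\end{cor}

\begin{rem}
Combined with the theorem of Rei\ss, this shows that on H\"older balls model \eqref{m2} is asymptotically equivalent to the Gaussian shift \eqref{shift} for $\alpha>1$. It is strictly more informative than that shift for $(1+\sqrt5)/4<\alpha\le1$.
\end{rem}

\begin{appendices}

\section{Proof of Theorem \ref{thm.dom}}\label{app.dom}

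\subsection{Preliminary Results and Notation}

Parseval's identity for the even extension of $v$ shows that $\Theta_s^b(\alpha,Q)\subset\cB_2(\alpha,Q')$ for $\alpha\le1$ and some $Q'$. Also $\cB_p\subset\cB_4$ for $p\ge4$. So we may assume $2\le p\le4$ and $\alpha_p<\alpha<1$. After lowering $\alpha$ slightly, we may further assume that $\iint|v(x)-v(y)|^p|x-y|^{-1-\alpha p}dx\,dy$ is bounded on $\Theta$.

Let $\omega(J)$ be the oscillation of $\sigma$ on an interval $J$, which is comparable to that of $v$. By the Garsia--Rodemich--Rumsey inequality \cite{GRR}, $\omega(J)^p$ is at most a constant times $|J|^{\alpha p-1}$ times the above integral over $J\times J$. Thus for a partition into intervals of length $\asymp h$,
\begin{equation}\label{osc}
\sum\omega(J)^p\lesssim h^{\alpha p-1},\qquad\sum\omega(J)^2\lesssim h^{2\alpha-1},\qquad\sum\omega(J)^4\lesssim h^{4\alpha-4/p}.
\end{equation}
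The second and third bounds follow from the first, because $2\le p\le4$.

Split every block at design points into {\em fine intervals} $J$ of length $\asymp1/N$, and let $\sigma^\circ$ interpolate $\sigma$ linearly on them. For a union $A$ of fine intervals put $e(A)=N\sum_{J\subset A}\omega(J)^2$. Then
\begin{equation}\label{energy}
\int_A\big((\sigma^\circ)'\big)^2+\sum_{i/n\in A}(\sigma-\sigma^\circ)^2(i/n)\lesssim e(A).
\end{equation}
H\"older's inequality gives $e(I_s)\lesssim N(Nh_2)^{1-2/p}(\sum_{J\subset I_s}\omega(J)^p)^{2/p}$. With \eqref{osc} and $4/p\ge1$ we obtain
\[
\sum_se(I_s)\lesssim N^{2-2\alpha},\qquad\sum_se(I_s)^2\lesssim N^{4-4\alpha}h_2^{2-4/p}.
\]
Define
\[
\varphi_s=h_2e(I_s)+Nh_0\sum_{B_k\subset I_s}\omega(B_k)^2,\qquad
g_s=\omega(I_{s-1}\cup I_s)+\frac{\log n}{\sqrt{Nh_2}}\quad(s\ge2),
\]
and $g_1=g_2$. Up to powers of $\log n$, the preceding bounds give
\begin{align}
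\sum_s\varphi_s&\lesssim N^{3/2-2\alpha+O(\eta)}+N^{1-4\alpha/3+O(\eta)},\notag\\
Nh_2\sum_sg_s^4&\lesssim N^{1/2+2/p-2\alpha+O(\eta)}+N^{-4\eta},\notag\\
\frac{h_2}{h_1}\sum_{s\ge2}g_s^2t_s^{-1/2}&\lesssim N^{3/4-\alpha+O(\eta)}+N^{-\eta},\label{small}\\
\frac1{Nh_1}\sum_se(I_s)^2&\lesssim N^{5/2+2/p-4\alpha+O(\eta)},\qquad\frac1{h_0d^2}=N^{-3\eta}.\notag
\end{align}
In the third line we used $t_s\gtrsim h_2$ for the oscillation part of $g_s$, and $\sum_{s\ge2}t_s^{-1/2}\lesssim1/h_2$ for the rest. Since $\alpha>5/8+1/(2p)\ge3/4$, we can fix $\eta<1/20$ so that all exponents are negative. In particular $\max_sg_s\to0$.

\subsection{Proofs for the Conversion}

Fix a window $I_s$ and condition on $W_{t_s}=w$. By the {\em frozen model} we mean the observations
\[
w\sigma(i/n)+\int_{t_s}^{i/n}\bar\sigma\,dW+\tau\epsilon_{i,n},\qquad i/n\in I_s .
\]

\begin{lem}\label{lem.freeze}
The squared Hellinger distance between the data \eqref{m2} on $I_s$ and the frozen model is $\lesssim\varphi_s$. In the frozen model the $Z_{kj}$ are independent of each other and of all block means. They satisfy $Z_{kj}\sim\cN(w\beta_{kj},v_k+\lambda'_{kj})$ with
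\begin{equation}\label{beta}
\sum_j\frac{\beta_{kj}^2}{v_k+\lambda'_{kj}}\lesssim e(B_k).
\end{equation}
\end{lem}

\begin{proof}
With $W'=W-w$ the signal is $w\sigma+\sigma W'$. We modify the second summand in three steps. Replacing it by $\sigma^\circ W'$ costs $O(h_2e(I_s))$, by conditioning on $W'$ and using \eqref{energy}. Replacing $\sigma^\circ W'$ by $\int\sigma^\circ dW$ costs the same, by \eqref{drift} with $\mu=W'(\sigma^\circ)'/\sigma^\circ$. Replacing $\sigma^\circ$ by $\bar\sigma$ costs $O(Nh_0\sum\omega(B_k)^2)$, by Lemma \ref{lem.l2}.

In the frozen model the block means are affine functions of three variables per block: the mean error, the Brownian increment, and the mean of the Brownian motion restarted at the left endpoint. The contrasts are uncorrelated with all three, which gives the independence.

The left side of \eqref{beta} is the maximum of $(\sum_ix_i\sigma(i/n))^2$ over the contrasts $x$ of variance one. With $G(t)=\sum_{i/n\ge t}x_i$, this variance is $v_k\int_{B_k}G^2+\tau^2|x|^2$. Since $\sum x_i=0$,
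\[
\sum_ix_i\sigma(i/n)=\int_{B_k}G\,(\sigma^\circ)'+\sum_ix_i(\sigma-\sigma^\circ)(i/n).
\]
Now apply the Cauchy--Schwarz inequality and \eqref{energy}.
\end{proof}

Let $\mathbb B^{(s)}=\bigotimes_{B_k\subset I_s}\mathbb B_k(v_k)$ be the target law on $I_s$.

\begin{lem}\label{lem.window}
Let $w,v_0,\hat w$ be deterministic and suppose that, for a fixed constant $C_0$,
\begin{equation}\label{good}
\sup_{I_s}|v-v_0|\le C_0g_s,\quad|w|\le\log n,\quad|\hat w-w|\le C_0\big(g_s|w|+N^{-1/2}\log n\big).
\end{equation}
Then, given $W_{t_s}=w$, we have $H^2(O_s,\mathbb B^{(s)})\lesssim\rho_s(w)$, where
\[
\rho_s(w)=\varphi_s+Nh_2g_s^4+\frac{h_2}{h_0d^2}+\frac{|w|^3e(I_s)^2}{Nh_1}
+\frac{g_s^2h_2}{|w|h_1}1_{\{|w|\ge h_0/h_1\}}+\frac1n .
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem.freeze} we may work in the frozen model. There the pairs $(T',\hat\theta)$ of different cells are independent, and $T'$ is independent of $\hat\theta$. Write $g=g_s$.

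By \eqref{good}, $q_0$ does not exceed the number of blocks. If $q_0\ge2$, then $|w|\ge h_0/h_1\ge N^{-1/6}$, and hence $|w/\hat w-1|\lesssim g$. In this case there are $O(h_2/(|w|h_1))$ cells. If $q_0\le1$, then $|w|\lesssim h_0/h_1$. In both cases every cell satisfies
\begin{equation}\label{qd}
qd\gtrsim N|w|h_1 .
\end{equation}
Fix a cell $C$ and put $x_k=v_k-v_0$. Let $\theta_k=x_k$ if $q=1$, and
\[
\theta_k=2\sqrt{v_0}\,\frac w{\hat w}\,(\sigma_k-\sqrt{v_0})\qquad\text{if }q\ge2 .
\]
Then $|x_k|\lesssim g$ and $|\theta_k-x_k|\lesssim g^2$.

\smallskip
(a) {\em The target is close to $\mathbb F_\theta$.} The variances of $V_{kj}$ under $\mathbb B_k(v_k)$ and under $\mathbb F_\theta$ have the ratio
\[
(1+x_ky_{kj})(1-\theta_ky_{kj})=1+O(g^2y_{kj}).
\]
As $\sum_jy_{kj}^2\lesssim d$, inequality \eqref{gauss} gives $H^2(\bigotimes_{k\in C}\mathbb B_k(v_k),\mathbb F_\theta)\lesssim qdg^4$.

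\smallskip
(b) {\em $T'$ is close to $T$.} Put $m_{kj}=y_{kj}+x_ky_{kj}^2$ and define $m'_{kj}$ likewise from $y'_{kj}$. Since $|x_k|\le l/2$, both are values of one bounded decreasing function of $\lambda$ that vanishes at infinity. Hence $m_{kj}\ge m'_{kj}$, and \eqref{inter} applies to their powers. Let $G=\sum m'_{kj}\xi_{kj}^2$ with independent standard normal $\xi_{kj}$. The weights with $j\le d$ are bounded away from zero, and there are $\asymp qd$ of them.

We use two decompositions in law into independent summands. For $m\ge m'\ge0$ we have $m\xi^2=m'\xi^2+R$. Here $R$ is infinitely divisible with L\'evy density $(e^{-x/(2m)}-e^{-x/(2m')})/(2x)$, and its $i$-th cumulant is $2^{i-1}(i-1)!\,(m^i-m'^i)$. Also $m'(\xi+\beta)^2=m'\xi^2+R'$, where $R'$ is compound Poisson with $i$-th cumulant $2^{i-1}i!\,m'^i\beta^2$.

Let $a=\sum_{k,j}(y_{kj}-y'_{kj})$. It follows that $T$, under the target law, is distributed as $G+R$, and that $T'$ is distributed as $G+a+R'$, with $R$ and $R'$ independent of $G$. By \eqref{inter}, the first four cumulants of $R$ are $O(q)$, and
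\[
\E R-a=\sum_kx_k\sum_j\big(y_{kj}^2-y_{kj}'^{\,2}\big)=O(qg).
\]
By \eqref{beta}, the first four cumulants of $R'$ are $O(w^2e(C))$. Lemma \ref{lem.chi}, applied to $R-a$ and to $R'$, and \eqref{qd} yield
\[
H^2(T',T)\lesssim\frac{qg^2}d+\frac1{d^2}+\frac{w^4e(C)^2}{qd}\lesssim qdg^4+\frac q{d^2}+\frac{|w|^3e(C)^2}{Nh_1}.
\]

\smallskip
(c) {\em The law of $\hat\theta$ for $q\ge2$.} We have $\hat\theta\sim\cN(\Pi\theta,\Gamma+\Gamma_1)$, where $\Gamma$ is affine in $(v_k)$ with positive semidefinite coefficients and equals $\Gamma_0$ for $v_k\equiv v_0$. Thus $-Cg\Gamma_0\le\Gamma-\Gamma_0\le Cg\Gamma_0$.

Successive differences of block means are $1$-dependent with variances $O(h_0)$. The $(q-1)\times q$ difference matrix has singular values $2\sin(j\pi/(2q))$, $1\le j<q$. So the $j$-th largest eigenvalue of $\Gamma_0$ is
\[
\lesssim\hat w^{-2}h_0q^2j^{-2}\lesssim j^{-2}h_1^2/h_0 .
\]
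For symmetric matrices, $-B\le A\le B$ implies $\|A\|_F\le\|B\|_F$, because $\Tr((B-A)(B+A))\ge0$. Hence by \eqref{gauss},
\[
H^2\big(\hat\theta,\cN(\Pi\theta,\Gamma_*)\big)\lesssim g^2\big\|\Gamma_*^{-1/2}\Gamma_0\Gamma_*^{-1/2}\big\|_F^2\lesssim g^2\sum_jj^{-3/2}\lesssim g^2 .
\]
We also note that $d\Tr\Gamma_*\lesssim Nh_1^2=n^{-\eta}$.

\smallskip
(d) {\em Conclusion.} At the costs in (a)--(c) we may assume that $T'$ has the law of $T$ under $\mathbb F_\theta$ and, if $q\ge2$, that $\hat\theta\sim\cN(\Pi\theta,\Gamma_*)$ independently. For $q=1$ the output then has law $\mathbb F_\theta$. For $q\ge2$ it is within total variation $O(n^{-\eta L})=O(n^{-2})$ of $\mathbb F_\theta$, by Lemma \ref{lem.extra}. Use (a) once more and sum the squared Hellinger distances over the cells. The claim follows from $\sum_Cq\asymp h_2/h_0$ and $\sum_Ce(C)^2\le e(I_s)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.dom}]
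All limits below are uniform in $v$. We first show that \eqref{good}, with $w=W_{t_s}$, holds for all $s\ge2$ with probability tending to one. Clearly $\|W\|_\infty\le\log n$ with such probability.

Condition on a value of $W_{t_{s-1}}$ of modulus at most $\log n$. In the frozen model on $I_{s-1}$, the pilot $v_0$ is built from $\asymp Nh_2$ independent Gaussian variables with bounded variances. By \eqref{beta} and the last line of \eqref{small}, their squared means sum to at most $\sqrt{Nh_2}$. Bernstein's inequality shows that $v_0$ is within $(Nh_2)^{-1/2}\log n$ of the average of the $v_k$ on $I_{s-1}$, except with probability $1/n$. For any two laws, $P(A)\le2P'(A)+2H^2(P,P')$. So in the true model the exceptional probability is $O(1/n+\varphi_{s-1})$, and these bounds sum to $o(1)$. This gives the first condition in \eqref{good}.

For the third condition, $\sqrt{v_0}\,\hat w$ equals $W_{t_s}$ times an average of values of $\sigma$ on $I_{s-1}$, plus a centered Gaussian variable of variance $O(1/N)$. A union bound over $s$ completes the verification.

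Next, for $s\ge2$,
\[
\E\big(|W_{t_s}|^{-1}1_{\{|W_{t_s}|\ge h_0/h_1\}}\big)\lesssim t_s^{-1/2}\log n .
\]
Hence \eqref{small} gives $\E\sum_s\rho_s(W_{t_s})\to0$.

Let $\Xi_s$ consist of the Brownian increments and errors on $I_s$ and, for $s\ge2$, of $O_s$. Given $\Xi_1,\ldots,\Xi_{s-1}$, the values $W_{t_s},v_0,\hat w$ are fixed, and Lemma \ref{lem.window} applies whenever \eqref{good} holds. By Lemma \ref{lem.chain}, the law of $(\Xi_1,O_2,\ldots,O_M)$ is within total variation $o(1)$ of $\cL(\Xi_1)\otimes\bigotimes_{s\ge2}\mathbb B^{(s)}$.

Under this product law the outputs are independent of the data on $I_1$. By Bernstein's inequality, the pilot computed from $O_2$ satisfies \eqref{good} for $s=1$ and $w=\hat w=0$ with probability tending to one. Applying Lemma \ref{lem.window} conditionally on $O_2,\ldots,O_M$, we find that $(O_1,\ldots,O_M)$ is within $o(1)$ of $\bigotimes_s\mathbb B^{(s)}$. Concatenation maps the latter law to $P_{\bar\sigma^2}$. Finally $H^2(P_{\bar\sigma^2},P_v)\lesssim\sum_s\varphi_s\to0$ by Lemma \ref{lem.l2}.
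\end{proof}

\section{Proof of Theorem \ref{thm.eq}}\label{app.eq}

Keep $m$ fixed at first. Limits as $n\to\infty$ are uniform in $v$, $\tau$ and the error law. The set $\Theta$ is equicontinuous and $\|\gamma\|_2$ is bounded on it.

The differences of successive group means of $X$ are centered, Gaussian and $1$-dependent. Near time $t$ their variance is $\frac23v(t)n^{-1/4}(1+o(1))$. The corresponding sum of squares for the noise has mean $O(n^{-1/2})$, and that for $\tilde X-X=\int_0^\cdot\sigma'W\,dt$ has mean $O(n^{-1/4})$. So in both models $\hat a_j\to a_j:=m\int_{J_j}v$ in probability. Consequently $\|\hat\gamma-\gamma_m\|_\infty\to0$ in probability, where $\gamma_m$ is defined like $\hat\gamma$ with $a_j$ in place of $\hat a_j$. Also, the $L^2[0,1]$ distance between $\hat X$ and the signal of the input tends to zero in probability.

The number $m(a_j-a_{j-1})$ is an average of $v'$ over $J_{j-1}\cup J_j$ with triangular weight. Consider the operator that maps $v'$ to the step function with this value on $J_{j+1}$ and zero on $J_1\cup J_2$. These operators are bounded on $L^2$ uniformly in $m$, and they converge to the identity on continuous functions. Hence they converge uniformly on compact subsets of $L^2$. As $\gamma=v'/(2v)$ and $\Theta$ is equicontinuous,
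\[
\varepsilon_m:=\frac1m+\sup_{v\in\Theta}\|\gamma_m-\gamma\|_2\to0\qquad(m\to\infty).
\]

The vector $\tilde F_n(\tilde Y)$ is given by \eqref{m1} with $W$ replaced by $W+\int_0^\cdot\mu\,dt$, where
\[
\mu=(\gamma\tilde X-\hat\gamma\hat X)/\sigma .
\]
The product rule for $(X+A)/\sigma$ shows that $F_n(Y)$ is given by \eqref{m2} with $W$ replaced by $W+\int_0^\cdot\mu\,dt$, where now
\[
\mu=\big((\hat\gamma-\gamma)(X+A)+\hat\gamma(\hat X-X)\big)/\sigma .
\]
Gronwall's inequality gives $\|A\|_\infty\le\|\hat\gamma\|_2\|\hat X\|_2e^{\|\hat\gamma\|_2}$. Thus in both cases
\[
\|\mu\|_2\le C\varepsilon_m\big(\|X\|_\infty+\|\tilde X\|_\infty\big)+o_P(1),
\]
with $C$ independent of $m$.

Given the errors, $W$ is a Brownian motion and $\mu$ is progressively measurable. Stop $\mu$ when $\int_0^t\mu^2$ reaches $\varepsilon_m$, and apply \eqref{drift} conditionally on the errors. Each of the two total variation distances is then at most $\sqrt{\varepsilon_m}+P(\|\mu\|_2^2>\varepsilon_m)$. By Markov's inequality the upper limit of this expression as $n\to\infty$ is $O(\sqrt{\varepsilon_m})$. Letting $m\to\infty$ slowly completes the proof.\qed

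\section{Technical Results}\label{app.tech}

\begin{proof}[Proof of Lemma \ref{lem.l2}]
The norm in \eqref{gauss} is invariant under invertible linear maps of the data, so we pass to first differences multiplied by $\sqrt n$. With the $m\times m$ difference matrix $\nabla$, we then have $\Sigma_1\ge R^{-1}:=lI+n\tau^2\nabla\nabla^t$. Moreover $\Lambda=\Sigma_2-\Sigma_1$ is diagonal with entries $n\int_{(i-1)/n}^{i/n}(v_2-v_1)$. The squared norm is at most
\[
\Tr(R\Lambda R\Lambda)\le\Tr(\Lambda^2R^2)=\sum_i\Lambda_{ii}^2(R^2)_{ii}.
\]
The matrix $\nabla\nabla^t$ has eigenvalues $4\sin^2\frac{(2j-1)\pi}{4m+2}\asymp j^2/m^2$, and its orthonormal eigenvectors are sampled sines with entries $O(m^{-1/2})$ (see \cite[Lemma A.1]{MS2} and its proof). Hence
\[
(R^2)_{ii}\lesssim\frac1m\sum_{j\ge1}\big(1+nj^2/m^2\big)^{-2}\lesssim\frac1N .
\]
Finally $\sum_i\Lambda_{ii}^2\le n\int_0^{m/n}(v_1-v_2)^2$.
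\end{proof}

The next lemma shows that a centered perturbation of a weighted $\chi^2$ variable matters only to second order.

\begin{lem}\label{lem.chi}
Let $G=\sum_jm_j\xi_j^2$ with independent standard normal $\xi_j$ and $m_j\ge0$. Suppose that at least $D\ge10$ of the weights exceed $c>0$. If $R$ is independent of $G$, then
\[
H^2(G+R,G)\le C_c\Big(\frac{(\E R)^2}D+\frac{\E(R-\E R)^4}{D^2}\Big).
\]
\end{lem}

\begin{proof}
Polar coordinates for $D$ of the variables give $G=\varrho\chi_D^2+G'$, where $\varrho\ge c$ and $(\varrho,G')$ is independent of $\chi_D^2$. By convexity we may therefore assume $G=\chi_D^2$. Its density $f$ has logarithmic derivative $s(x)=(D-2-x)/(2x)$. Since $\E s(G)^4+\E s'(G)^2\lesssim D^{-2}$,
\[
\|(f^{1/2})'\|_2^2\lesssim D^{-1},\qquad\|(f^{1/2})''\|_2^2+\|(f^{1/4})'\|_4^4\lesssim D^{-2}.
\]
The first bound handles the deterministic shift $\E R$, so assume $\E R=0$. By Taylor's formula,
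\[
\|\E f^{1/2}(\cdot-R)-f^{1/2}\|_2\le\E R^2\,\|(f^{1/2})''\|_2 .
\]
It remains to compare $\E f^{1/2}(x-R)$ with $(\E f(x-R))^{1/2}$. Put $\phi=f^{1/4}(x)$ and $\Delta=f^{1/4}(x-R)-\phi$. By Minkowski's inequality and $ab\le(a^2+b^2)/2$,
\begin{align*}
\E(\phi+\Delta)^2\le\big(\E(\phi+\Delta)^4\big)^{1/2}
&\le\phi\big(\E(\phi+2\Delta)^2\big)^{1/2}+(\E\Delta^4)^{1/2}\\
&\le\E(\phi+\Delta)^2+2(\E\Delta^4)^{1/2}.
\end{align*}
So the squared $L^2$ distance between the two functions is at most $4\int\E\Delta^4dx\le4\E R^4\,\|(f^{1/4})'\|_4^4$.
\end{proof}

\begin{lem}\label{lem.extra}
In the notation of Section \ref{sec.kernel}, let $\max_k|\theta_k|\le l/2$. Suppose that $T'$ has the law of $T$ under $\mathbb F_\theta$, and that $\hat\theta\sim\cN(\Pi\theta,\Gamma_*)$ is independent of $T'$. Then a draw from the normalized positive part of $\nu$ in \eqref{signed} has total variation distance at most $C_L(d\Tr\Gamma_*)^L$ from $\mathbb F_\theta$.
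\end{lem}

\begin{proof}
Norms and conditional expectations refer to $\mathbb F_\theta$. For $x\in\mathbb R^q$ put
\[
U=\frac12\sum_kx_k(S_k-\E_\theta S_k),\qquad\ell(x)=\frac{e^U}{\E_\theta(e^U\mid T)},\qquad\varrho(x)=\sqrt d\,|x| .
\]
Then $\ell(x)$ is the density of $K_{\theta+x}(\cdot\mid T)$ with respect to $K_\theta(\cdot\mid T)$, and $\|\ell(x)\|_1=1$.

Suppose $\varrho=\varrho(x)\le1$. We have $U=\sum_jm_j(\xi_j^2-1)$ with $\sum m_j^2\lesssim\varrho^2$ and $\max|m_j|\lesssim d^{-1/2}$. So for each fixed $r$, $\E_\theta e^{r|U|}\lesssim1$ and $\|U\|_r\lesssim\varrho$. By Jensen's inequality $\ell(zx)\le e^{zU}\E_\theta(e^{-zU}\mid T)$, and hence $\|\ell(zx)\|_r\lesssim1$ for $|z|\le\sqrt L$. With $U_j=\E_\theta(\ell(zx)U^j\mid T)$,
\[
\partial_z\ell(zx)=\ell(zx)(U-U_1),\qquad\partial_zU_j=U_{j+1}-U_1U_j,\qquad\|U_j\|_r\lesssim\varrho^j .
\]
Induction and H\"older's inequality give
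\begin{equation}\label{deriv}
\|\partial_z^j\ell(zx)\|_{2L}\lesssim\varrho^j,\qquad j\le2L,\quad|z|\le\sqrt L .
\end{equation}

The weights $c_i=(-1)^{i-1}\binom Li$ satisfy $\sum_{i=1}^Lc_i=1$ and $\sum_{i=1}^Lc_ii^j=0$ for $1\le j<L$. Taylor expansion in $z$ up to degree $2L-1$ therefore yields
\begin{equation}\label{cancel}
\Big\|\sum_ic_i\frac{\ell(\sqrt i\,x)+\ell(-\sqrt i\,x)}2-1\Big\|_1\lesssim\varrho(x)^{2L}.
\end{equation}
From $(1+y)^-\le|y|^{2L}$ and \eqref{deriv} with $j=1$ we also get, for vectors $x^{(1)},\ldots,x^{(L)}$,
\begin{equation}\label{negative}
\Big\|\Big(\sum_ic_i\ell(x^{(i)})\Big)^-\Big\|_1\lesssim\sum_i\varrho(x^{(i)})^{2L}.
\end{equation}
Both left sides are at most $2^L$, so both bounds hold without the restriction $\varrho\le1$.

Now take $x^{(i)}=\hat\theta-\Pi\theta+\sqrt{i-1}\,\zeta'\sim\cN(0,i\Gamma_*)$. Then $\E\varrho(x^{(i)})^{2L}\lesssim(d\Tr\Gamma_*)^L$. The averaged measure $\E\nu$ has $\mathbb F_\theta$-density $\E\sum_ic_i\ell(\sqrt i\,x)$, with $x\sim\cN(0,\Gamma_*)$. By symmetry and \eqref{cancel}, it is within $O((d\Tr\Gamma_*)^L)$ of $\mathbb F_\theta$. Passing from $\nu$ to its normalized positive part changes it, in variation norm, by twice the mass of $\nu^-$. By \eqref{negative} the expectation of this mass obeys the same bound.
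\end{proof}

The last lemma is a discrete version of the bound on total variation by the Hellinger process \cite{KLS}. We include the short proof.

\begin{lem}\label{lem.chain}
Let $\Xi_1$ and $\Xi_s=(O_s,\Xi'_s)$, $2\le s\le M$, be random elements of Polish spaces, and let $\mathbb B^{(s)}$ be fixed laws. Put
\[
\varepsilon_s=H^2\big(\cL(O_s\mid\Xi_1,\ldots,\Xi_{s-1}),\mathbb B^{(s)}\big).
\]
If $P(\sum_s\varepsilon_s>\varepsilon)\le\varepsilon<1$, then
\[
\TV\Big(\cL(\Xi_1,O_2,\ldots,O_M),\ \cL(\Xi_1)\otimes\bigotimes_{s\ge2}\mathbb B^{(s)}\Big)\le\varepsilon+2\sqrt\varepsilon .
\]
\end{lem}

\begin{proof}
Modify the $s$-th transition by drawing $O_s$ from $\mathbb B^{(s)}$, and then $\Xi'_s$ from its original conditional law given $O_s$ and the past. The original and the modified transition have squared Hellinger distance $\varepsilon_s$. Let $P'$ use the modified transition at every step. Let $P''$ use it at step $s$ only if $\sum_{j\le s}\varepsilon_j\le\varepsilon$, a condition determined by the past.

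Along every path, the product of the one-step Hellinger affinities of $P$ and $P''$ is at least $1-\varepsilon/2$. Their total affinity is an average of these products, so $\TV(P,P'')\le\sqrt\varepsilon$. The laws $P'$ and $P''$ agree on $\{\sum_s\varepsilon_s\le\varepsilon\}$, and this event has $P''$-probability at least $1-\varepsilon-\sqrt\varepsilon$. Hence $\TV(P,P')\le\varepsilon+2\sqrt\varepsilon$. Under $P'$ the vector $(\Xi_1,O_2,\ldots,O_M)$ has the stated product law.
\end{proof}

\end{appendices}

\end{document}
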